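# A Short Proof of Submodularity for Content Promotion with the Diffusion Effect

Claude

*Autonomous unpublished manuscript*

**Problem Definition:** In the candidate generation and promotion optimization (CGPO) problem of Lin et al. (2024), a platform selects content pieces and divides a promotion budget among them, while adoptions follow a Bass-type diffusion. Their main theorem states that the optimal number of adoptions is monotone and submodular in the selected set. **Methodology:** We write the next fraction of non-adopters as a weighted average of three convex functions, and we mix two optimal policies with one explicit weight. **Results:** This gives a short, self-contained proof of the theorem under the original assumptions: the budget is divisible, and the promotion and diffusion coefficients of each piece are nonnegative with sum at most one. The proof uses no relaxation, duality, or differentiation. **Managerial Implications:** In this model, the $(1-1/e)$ guarantee for greedy candidate selection rests on two facts. Promotion has diminishing returns for each piece, and pieces interact only through the budget.

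## 1. Introduction

A content platform gains clicks in two ways: it shows content to users, and those users pass it on. Lin et al. (2024) capture both in the promotion Bass diffusion model (P-BDM) and show that choosing the best $K$ pieces to promote is NP-hard. Their approximation guarantee comes from the submodularity of the objective (their Theorem 3), which is the theorem we reprove.

The original proof has several stages. A duality argument shows that a convex relaxation of the dynamics is exact. The relaxed problem is rewritten with implicitly defined concave functions. Subgradient conditions then order the budget multipliers of nested candidate sets. Finally, the envelope theorem expresses marginal gains as integrals of these multipliers. The statement itself mentions none of these objects, which suggests a question:

> *Can submodularity be read directly from the diffusion dynamics and the promotion policies?*

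We show that it can.

### 1.1. Contribution and Organization

- **An explicit convex form of the dynamics.** One period of the P-BDM sends the non-adopter fraction $n$ to $(1-p-q)n+qn^2+p(n-x)^+$, where $x$ is the promotion fraction and $p,q$ are the model coefficients. Convexity is visible from this formula. It replaces the relaxation theorem and the implicit reformulation of the original proof.
- **A direct exchange of policies.** From optimal policies for $S\cup T$ and $S\cap T$, we write down feasible policies for $S$ and $T$ that together do at least as well. This replaces the optimality conditions, the comparison of multipliers, and the envelope theorem.

Section 2 discusses related work, and Section 3 recalls the model. Section 4 states the results and explains the constructions, and Section 5 concludes. Appendix A contains the complete proofs. The proof of the main theorem, in Sections A.1 and A.2, relies on no result from the literature.

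## 2. Literature Review

Our work draws on diffusion models and on submodularity in resource allocation.

The P-BDM adapts the model of Bass (1969). The model, the CGPO problem, and the submodularity theorem are all due to Lin et al. (2024), whose proof is the only earlier one we know for this model. We cite their results by the numbering of their manuscript. Their Lemma 1 is the counterpart of our Lemma 1, but concerns the optimal value of an auxiliary relaxed program. They also use the condition $p+q\le1$, within the duality argument for their Theorem 2. Here that condition simply says that a weight is nonnegative.

That concave returns and a shared budget lead to submodularity is known in other settings. Thekumparampil et al. (2014) prove it for logarithmic returns, by comparing four water levels and applying Karamata's inequality. Bai and Cardonha (2023, Proposition 2) establish it for concave piecewise-linear returns. Another standard route writes the optimal value as a minimum over the budget multiplier and applies the lattice theorem of Topkis (1978). That route needs strong duality, and for the P-BDM it also needs a convex formulation to start from.

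Our exchange belongs to a familiar family of arguments, in which two solutions are replaced by two others with the same sum. Such arguments appear in network flows (Gale and Politof 1981) and discrete convex analysis (Murota 2003). They also appear in comparative statics with constraints that are not lattices (Quah 2007, Chen et al. 2013). We claim neither this principle nor the common device of letting excess resources go to waste. Our contribution is the weighted-average form of the P-BDM and the short proof obtained by combining it with an explicit exchange.

## 3. Promotion Bass Diffusion Model

Fix a finite corpus $\mathcal V$, a market size $m>0$, and a horizon of $L\ge1$ periods. Each piece $v\in\mathcal V$ has an initial number of adopters $A_{v,0}\in[0,m]$, a promotion coefficient $p_v$, and a diffusion coefficient $q_v$. As in the original model, we assume throughout that

$$p_v\ge0,\qquad q_v\ge0,\qquad p_v+q_v\le1 .$$

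In period $t=1,\dots,L$, the platform shows piece $v$ to a fraction $x_{v,t}$ of the market. Cumulative adoptions evolve by

$$A_{v,t}=A_{v,t-1}+p_vmx_{v,t}+\frac{q_v}{m}A_{v,t-1}(m-A_{v,t-1}). \tag{1}$$

Only non-adopters may be targeted, so

$$0\le x_{v,t}\le1-\frac{A_{v,t-1}}{m}. \tag{2}$$

We write $\boldsymbol x_v=(x_{v,1},\dots,x_{v,L})$ and $\boldsymbol x=(\boldsymbol x_v:v\in\mathcal V)$. The sum of the entries of a nonnegative array is denoted by $\|\cdot\|$, and $s^+=\max\{s,0\}$.

## 4. Submodularity of Content Adoptions

### 4.1. The CGPO Objective

For a candidate set $U\subseteq\mathcal V$ and a budget $C\ge0$, the promotion optimization problem is

$$R(U;C):=\max\Big\{\sum_{v\in U}A_{v,L}\ :\ \text{(1) and (2) for all } v\in U \text{ and all } t,\quad m\sum_{v\in U}\|\boldsymbol x_v\|\le C\Big\}. \tag{3}$$

Pieces outside $U$ diffuse without promotion. The CGPO problem therefore maximizes

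$$F(U):=R(U;C)+R(\mathcal V\setminus U;0) \tag{4}$$

subject to $|U|\le K$.

### 4.2. Promotion Optimization in Terms of Non-Adopters

Let $n_{v,t}=1-A_{v,t}/m$ be the fraction of non-adopters. Equation (1) reads $n_{v,t}=n_{v,t-1}-p_vx_{v,t}-q_vn_{v,t-1}(1-n_{v,t-1})$, which we regroup as

$$n_{v,t}=(1-p_v-q_v)\,n_{v,t-1}+q_v\,n_{v,t-1}^2+p_v\,(n_{v,t-1}-x_{v,t}). \tag{5}$$

Constraint (2) says that $x_{v,t}$ and the last bracket are nonnegative. We drop the second requirement and let any excess promotion go to waste. That is, for *every* $\boldsymbol x_v\in\mathbb R_+^L$, we set $n_{v,0}(\boldsymbol x_v):=1-A_{v,0}/m$ and

$$n_{v,t}(\boldsymbol x_v):=(1-p_v-q_v)\,n_{v,t-1}(\boldsymbol x_v)+q_v\,n_{v,t-1}(\boldsymbol x_v)^2+p_v\big(n_{v,t-1}(\boldsymbol x_v)-x_{v,t}\big)^+. \tag{6}$$

The right-hand side is a weighted average of three terms, each of which inherits convexity from the previous period.

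**Lemma 1 (Convexity).** *Each function $n_{v,t}$ is continuous and convex on $\mathbb R_+^L$, with values in $[0,1]$.*

Wasted promotion can be removed without changing the trajectory. Hence only the budget and the candidate set remain as constraints. Let

$$X(U):=\big\{\boldsymbol x\ge\boldsymbol 0:\ \|\boldsymbol x\|\le C/m,\ \ \boldsymbol x_v=\boldsymbol 0\text{ for } v\notin U\big\}.$$

**Lemma 2 (Reformulation).** *For every $U\subseteq\mathcal V$, we have $F(U)=m\big(|\mathcal V|-N(U)\big)$, where*

$$N(U):=\min_{\boldsymbol x\in X(U)}\ \sum_{v\in\mathcal V}n_{v,L}(\boldsymbol x_v). \tag{7}$$

### 4.3. Candidate Generation

To compare candidate sets $S$ and $T$, we start from optimal policies for $S\cup T$ and $S\cap T$. A piece that belongs to only one of $S$ and $T$ keeps its schedule from the first policy. A piece that belongs to both receives two complementary mixtures of its two schedules. A suitable mixing weight keeps both new policies within budget, and convexity ensures that mixing loses nothing.

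**Theorem 1 (Submodularity).** *In the model of Section 3, for every budget $C\ge0$, the CGPO objective is monotone and submodular. That is, $F(S)\le F(T)$ whenever $S\subseteq T\subseteq\mathcal V$, and*

$$F(S)+F(T)\ \ge\ F(S\cup T)+F(S\cap T)\qquad\text{for all } S,T\subseteq\mathcal V .$$

This is Theorem 3 of Lin et al. (2024), with no additional assumption. Their diminishing-returns form follows by taking $S=U_1\cup\{w\}$ and $T=U_2$, where $U_1\subseteq U_2$ and $w\notin U_2$.

The proof treats one period at a time. It therefore applies unchanged to period-dependent coefficients $p_{v,t},q_{v,t}\ge0$ with $p_{v,t}+q_{v,t}\le1$, including the time-decay variant of the P-BDM.

We also recover two algorithmic conclusions of Lin et al. (2024). Neither is used to prove Theorem 1. The greedy algorithm starts from $\emptyset$ and, in each step, adds a piece that increases $F$ the most.

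**Corollary 1 (Greedy Guarantee).** *For $1\le K\le|\mathcal V|$, the set $U_K$ obtained after $K$ greedy steps with exact evaluations of $F$ satisfies $F(U_K)\ge(1-1/e)\max_{|U|\le K}F(U)$.*

**Corollary 2 (Relaxation).** *Replacing "$=$" by "$\le$" in (1) turns (3) into a convex program with the same optimal value.*

## 5. Conclusion

Submodularity of the CGPO objective follows from one regrouping of the dynamics and one exchange of policies. The exchange uses only that each $n_{v,L}$ is convex and continuous, so it applies to any diffusion model that admits a reformulation (7) with such functions. It does depend on the objective being a sum over pieces, and it leaves open models in which one piece affects the diffusion of another. We have not revisited the hardness result, the acceleration of the greedy algorithm, or the estimation results of Lin et al. (2024).

## Appendix A: Proofs

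### A.1. Proofs for the Reformulation

*Proof of Lemma 1:* The constant $n_{v,0}$ has the stated properties. Suppose that $n=n_{v,t-1}$ has them. Then so does $n^2$, because squaring is convex and nondecreasing on $[0,1]$. So does $(n-x_{v,t})^+$, which is a maximum of two continuous convex functions and lies between $0$ and $n$. By (6), $n_{v,t}$ is a weighted average of $n$, $n^2$, and $(n-x_{v,t})^+$, so it has them too. □

*Proof of Lemma 2:* The minimum in (7) exists because $X(U)$ is nonempty and compact and the objective is continuous. By (3) and (4), $F(U)$ is the maximum of $\sum_{v\in\mathcal V}A_{v,L}$ over the policies in $X(U)$ whose trajectories (1) satisfy (2).

For such a policy, (5) and (6) coincide, so $A_{v,L}=m\big(1-n_{v,L}(\boldsymbol x_v)\big)$. Conversely, take any $\boldsymbol x\in X(U)$ and set

$$x'_{v,t}:=\min\{x_{v,t},\,n_{v,t-1}(\boldsymbol x_v)\},\qquad A_{v,t}:=m\big(1-n_{v,t}(\boldsymbol x_v)\big). \tag{8}$$

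Then $\boldsymbol 0\le\boldsymbol x'\le\boldsymbol x$, so $\boldsymbol x'\in X(U)$, and $(\boldsymbol x',\boldsymbol A)$ satisfies (2). It also satisfies (5), and hence (1), because $(n-x)^+=n-\min\{x,n\}$. Thus the attainable adoption totals are exactly the numbers $m\sum_{v\in\mathcal V}\big(1-n_{v,L}(\boldsymbol x_v)\big)$ with $\boldsymbol x\in X(U)$. □

### A.2. Proof of Submodularity

*Proof of Theorem 1:* Monotonicity follows from Lemma 2, since $X(S)\subseteq X(T)$ when $S\subseteq T$.

For arbitrary $S$ and $T$, let $\boldsymbol x$ attain $N(S\cup T)$ and let $\boldsymbol y$ attain $N(S\cap T)$. Put

$$\alpha:=\sum_{v\in S\setminus T}\|\boldsymbol x_v\|,\qquad \beta:=\sum_{v\in T\setminus S}\|\boldsymbol x_v\|,$$

and choose $\lambda\in[0,1]$ with $\lambda(\alpha+\beta)=\alpha$. Define policies $\boldsymbol z$ and $\boldsymbol z'$, both zero outside $S\cup T$, by

| | $v\in S\setminus T$ | $v\in S\cap T$ | $v\in T\setminus S$ |
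|---|:-:|:-:|:-:|
| $\boldsymbol z_v$ | $\boldsymbol x_v$ | $\lambda\boldsymbol x_v+(1-\lambda)\boldsymbol y_v$ | $\boldsymbol 0$ |
| $\boldsymbol z'_v$ | $\boldsymbol 0$ | $(1-\lambda)\boldsymbol x_v+\lambda\boldsymbol y_v$ | $\boldsymbol x_v$ |

Both are within budget, because

$$\|\boldsymbol z\|=\alpha+\lambda\big(\|\boldsymbol x\|-\alpha-\beta\big)+(1-\lambda)\|\boldsymbol y\|=\lambda\|\boldsymbol x\|+(1-\lambda)\|\boldsymbol y\|\le C/m,$$

$$\|\boldsymbol z'\|=\|\boldsymbol x\|+\|\boldsymbol y\|-\|\boldsymbol z\|=(1-\lambda)\|\boldsymbol x\|+\lambda\|\boldsymbol y\|\le C/m.$$

Hence $\boldsymbol z\in X(S)$ and $\boldsymbol z'\in X(T)$. Moreover, for every $v\in\mathcal V$,

$$n_{v,L}(\boldsymbol z_v)+n_{v,L}(\boldsymbol z'_v)\ \le\ n_{v,L}(\boldsymbol x_v)+n_{v,L}(\boldsymbol y_v).$$

For $v\in S\cap T$, this is convexity (Lemma 1). For any other $v$, we have $\boldsymbol y_v=\boldsymbol 0$, so the two sides consist of the same two terms. Summing over $v$ gives

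$$N(S)+N(T)\le N(S\cup T)+N(S\cap T).$$

By Lemma 2, this is the required inequality for $F$. □

### A.3. Proofs of the Algorithmic Consequences

*Proof of Corollary 1:* Nemhauser et al. (1978) show that if $G$ is monotone and submodular with $G(\emptyset)=0$, then $K$ greedy steps attain at least $(1-1/e)\max_{|U|\le K}G(U)$. Apply this to $G=F-F(\emptyset)$, and note that $F(\emptyset)\ge0$ by Lemmas 1 and 2. □

*Proof of Corollary 2:* The relaxed program is convex because the right-hand side of (1) is concave. Its value is at least $R(U;C)$ because its feasible region contains that of (3).

For the reverse inequality, let $(\boldsymbol x,\boldsymbol A)$ be feasible for the relaxed program, and put $r_{v,t}:=1-A_{v,t}/m$. The regrouping (5) and constraint (2) give

$$r_{v,t}\ \ge\ (1-p_v-q_v)\,r_{v,t-1}+q_v\,r_{v,t-1}^2+p_v\,(r_{v,t-1}-x_{v,t})^+ .$$

The right-hand side is nondecreasing in $r_{v,t-1}$ on $[0,\infty)$. Since $r_{v,0}=n_{v,0}$, induction gives $r_{v,t}\ge n_{v,t}(\boldsymbol x_v)\ge0$ for all $t$. The policy $\boldsymbol x'$ defined by (8) is feasible for (3), and it yields $m\big(1-n_{v,L}(\boldsymbol x_v)\big)\ge m(1-r_{v,L})$ adoptions for each $v\in U$. Hence the relaxed value is at most $R(U;C)$. □
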